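\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\def\qed{\hfill$\diamondsuit$}
\def\S{{\cal S}}
\def\R{\mathbb{R}}
\def\pf{\noindent{\bf Proof.} }
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\title{Regions on Which Flexible Principal Component Analysis Has No Spurious Local Maxima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Flexible principal component analysis (FPCA) fits a low-rank mean to an arbitrarily shaped region of a matrix. On a rectangle, every local maximizer of its normal likelihood is global. We determine which other regions have this property when the data follow the model. For one component and generic noiseless signals, they are exactly the regions that contain neither a chordless cycle of length at least six nor a $3\times3$ square with two opposite corners removed. For any number $k$ of components, the same condition is sufficient, and it is necessary for regions built from tiles with sides at least $k$. The dichotomy survives normal noise of fixed variance as the tiles grow. No random sampling, incoherence or penalty is involved. A disc and a rectangle with one window have no spurious local maxima, while a tilted ellipse and a rectangle with two diagonally placed windows can have them. We also prove that the alternating algorithm for FPCA can fail on the good regions, because its iterates can escape to infinity.
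\end{abstract}

\section{Introduction}
\label{sec:introduction}

Principal component analysis (PCA) solves a nonconvex problem in which every local optimum is global~\cite{baldi1989}. Zhang, Yang, Song and Su~\cite{zhang2021} extended PCA from a matrix to a chosen region of it, such as a photograph with a window cut out or the lungs in an X-ray. Their method, flexible PCA (FPCA), maximizes a likelihood by alternating generalized linear model fits (AGLM). They guard against local maxima by restarting at random, and report that five starts were enough in their experiments. Since the analyst draws the region, it is natural to ask which shapes keep the property of the rectangle. The aim of this paper is to answer that question for the normal model that they apply to images.

Figure~\ref{fig:patterns} displays the answer. Call a region doubly chordal if no choice of rows and columns, in any order, cuts out a domino or a cycle. For every number $k$ of components and almost every signal of rank $k$, a doubly chordal region has no spurious local maxima. Every other region has them for an open set of signals, provided that each row and column pattern occurs at least $k$ times. This proviso is empty when $k=1$. For smooth convex shapes at high resolution it is not needed for any $k$, and the criterion becomes simple: the horizontal sections must be nested.

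\begin{figure}[ht]
\[
\begin{array}{c@{\qquad\qquad}c@{\qquad\qquad}c}
\begin{matrix}\bullet&\bullet&\bullet\\ \bullet&\cdot&\bullet\\ \bullet&\bullet&\bullet\end{matrix}&
\begin{matrix}\bullet&\bullet&\cdot\\ \bullet&\bullet&\bullet\\ \cdot&\bullet&\bullet\end{matrix}&
\begin{matrix}\bullet&\bullet&\cdot\\ \cdot&\bullet&\bullet\\ \bullet&\cdot&\bullet\end{matrix}\\[2em]
\mbox{(a) frame}&\mbox{(b) domino}&\mbox{(c) shortest cycle}
\end{array}
\]
\caption{\label{fig:patterns}Bullets mark the region. Pattern (a) creates no spurious local maxima. Patterns (b), (c) and the longer cycles do.}
\end{figure}

The proofs use the way a doubly chordal region can be taken apart. Rows with the same pattern can be compressed by a rotation, and a row with few cells can be deleted. We show that a local maximizer survives both operations. For the converse, we construct a spurious maximizer on each forbidden pattern and extend it one row or column at a time.

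Previous results give sufficient conditions or counterexamples. Spurious local minima are absent under random sampling of an incoherent matrix when a penalty is added~\cite{ge2016,ge2017}. They are absent in a rank-one problem with absolute loss and nonnegativity constraints under graph conditions~\cite{fattahi2020}. See~\cite{mcrae2026} for recent work on other linear measurements. In the other direction, weights or missing entries can create local minima~\cite{ilin2010,srebro2003} and make the problem NP-hard~\cite{gillis2011}. The closest work is that of Yal\c{c}{\i}n et al.~\cite{yalcin2022}, who construct noiseless completion problems with exponentially many spurious local minima. We are not aware of an earlier condition on the pattern that is both necessary and sufficient for the unpenalized least squares problem.

The class of patterns is itself known. It consists of the bipartite distance-hereditary graphs of Bandelt and Mulder~\cite{bandelt1986}. Coons and Sullivant~\cite{coons2021} proved that it characterizes the quasi-independence models with a rational maximum likelihood estimator. Their loglikelihood is concave in the natural parameters, so local maxima are not at issue there.

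The remaining sections proceed in this order. Section~\ref{sec:method} proves the classification, first without noise and then with it. Section~\ref{sec:starts} bounds the probability that a random start of AGLM fails. Section~\ref{sec:application} treats windows and convex shapes. Section~\ref{sec:discussion} states what remains open.

\section{Method}
\label{sec:method}

Section~\ref{subsec:model} fixes the model and the terminology. Sufficiency is proved in Section~\ref{subsec:safe} and necessity in Section~\ref{subsec:unsafe}. Noise is added in Section~\ref{subsec:noise}.

\subsection{Statistical Model}
\label{subsec:model}

A region is a set $\S\subseteq\{1,\dots,n\}\times\{1,\dots,p\}$ of cells. For a matrix $Z$, let $Z_\S$ agree with $Z$ on $\S$ and vanish elsewhere. We write $\|Z\|$ for the spectral norm, $\|Z\|_F$ for the Frobenius norm, $\sigma_k(Z)$ for the $k$th singular value and $Z^+$ for the pseudoinverse. In the simple FPCA model of~\cite{zhang2021} with normal errors, the $x_{ij}$ are independent ${\cal N}(u_i^\top v_j,\phi)$ variables for $(i,j)\in\S$. Here $u_i^\top$ and $v_j^\top$ are the rows of $U\in\R^{n\times k}$ and $V\in\R^{p\times k}$. For any fixed $\phi$, the local maximizers of the likelihood are the local minimizers of
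\begin{equation}
\label{eq:f}
f(U,V)=\|(X-UV^\top)_\S\|_F^2 .
\end{equation}
A local minimizer need not be strict. It is {\it spurious} if it is not global.

A {\it line} is a row or a column. We view $\S$ as a bipartite graph whose vertices are the lines and whose edges are the cells. Then $f$ is a sum of separate functions over the connected components. A {\it subregion} is obtained by deleting lines. Two rows are {\it twins} if their cells occupy the same columns, and twin columns are defined likewise. A region is {\it $k$-thick} if every class of mutual twins has at least $k$ members, so every region is $1$-thick. The {\it $k$-fold copy} of a region replaces each line by $k$ twins. For an index set $N$, we write $U_N$ for the corresponding rows of $U$.

\begin{defn}
\label{defn:chordal}
The domino is the $3\times3$ square without the cells $(1,3)$ and $(3,1)$. For $m\ge3$, the cycle of order $m$ consists of the cells $(i,i)$ and $(i,i+1)$, with indices modulo $m$. These patterns, up to reordering of lines, are the obstructions. A region is doubly chordal if no subregion is an obstruction.
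\end{defn}

\begin{defn}
\label{defn:safe}
A region is $k$-safe if, for Lebesgue almost all $(A,B)\in\R^{n\times k}\times\R^{p\times k}$, every local minimizer of~\eqref{eq:f} with $X=AB^\top$ satisfies $f=0$.
\end{defn}

Some signals have to be excluded. For instance, take $k=1$ and the three cells $x_{11}=1$, $x_{12}=x_{21}=0$. Then $U=V=(0,2)^\top$ is a spurious local minimizer.

We use three known facts.
\begin{itemize}
\item[(F1)] A doubly chordal region with at least one line has two twins or a line with at most one cell~\cite{bandelt1986}.
\item[(F2)] Sets defined by first-order formulas in real polynomials are semialgebraic. A polynomial has finitely many critical values. If $T\subseteq\R^d$ is semialgebraic, then $\overline T\setminus T$ is a null set~\cite{bochnak1998}.
\item[(F3)] A local minimizer $P$ of $\|Y(I-P)\|_F$ over orthogonal projections of rank $k$ projects onto a leading eigenspace of $Y^\top Y$. In particular, $\|Y(I-P)\|=\sigma_{k+1}(Y)$. This is the classical property of PCA; compare~\cite{baldi1989}.
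\end{itemize}

Our first lemma moves a local minimizer along a flat direction, a device familiar from linear networks~\cite{laurent2018}. Here and below, each statement about rows has a counterpart for columns.

\begin{lem}
\label{lem:flat}
Let $X$ be arbitrary, let $(U,V)$ be a local minimizer, and let row $i$ have its cells in the columns $N$. Then $V_N$ has rank $k$, or row $i$ is fitted exactly.
\end{lem}

\pf Suppose that $V_Nw=0$ with $w\ne0$. Replacing $u_i$ by $u_i+\epsilon w$ changes no fitted value on $\S$. For small $\epsilon$, the new point is therefore also a local minimizer. For $j\in N$, the gradient in $v_j$ changes by $2\epsilon(u_i^\top v_j-x_{ij})w$. It vanishes at both points, so $u_i^\top v_j=x_{ij}$. \qed

\subsection{Regions without Spurious Local Maxima}
\label{subsec:safe}

We prove a sufficient condition that is weaker than double chordality when $k\ge2$.

\begin{thm}
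\label{thm:reducible}
Suppose that every subregion of $\S$ with at least one line has either a line with at most $k$ cells or $k+1$ mutual twins. Then $\S$ is $k$-safe.
\end{thm}

\pf We use induction on $n+p$. A region without cells is trivially safe. Call $(A,B)$ bad if $f$ has a spurious local minimizer. The bad set is semialgebraic, so Fubini's theorem applies to it.

{\it Case 1: some line has $d\le k$ cells.} Say it is row $i$, with columns $N$. We may assume $d\ge1$. Let $f'$ be the objective without this row, and let $W$ collect all variables except $u=u_i$. Then
\[
f(W,u)=f'(W)+\|\Phi(W,u)-x\|^2,\qquad \Phi(W,u)=V_Nu,\quad x=B_Na_i .
\]
Fix $B$ and the other rows of $A$ so that $B_N$ has rank $d$ and $f'$ has no spurious local minimizer. By induction, this excludes only a null set. Since $a_i\mapsto x$ is a linear surjection, it suffices to show that the bad $x\in\R^d$ form a null set.

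For each positive critical value $c$ of $f'$ and each open ball ${\cal B}$ with rational center and radius, put
\[
T_{c,{\cal B}}=\{\Phi(W,u):(W,u)\in{\cal B},\ f'(W)<c\}.
\]
These countably many sets do not depend on $x$. By (F2), the union of the sets $\overline T_{c,{\cal B}}\setminus T_{c,{\cal B}}$ is null.

Let $(W,u)$ be a local minimizer of $f$ with value $c>0$. Row $i$ is fitted exactly. This follows from Lemma~\ref{lem:flat} if $V_N$ has rank less than $k$, and otherwise from the normal equations, since $V_N$ is then invertible. Hence $\Phi(W,u)=x$, and $W$ is a critical point of $f'$ with value $c$. Choose a rational ball ${\cal B}\ni(W,u)$ on which $f\ge c$. Then $x\notin T_{c,{\cal B}}$. But $W$ is not a local minimizer of $f'$, so $x\in\overline T_{c,{\cal B}}$. Thus $x$ lies in the null set above.

{\it Case 2: every line has more than $k$ cells.} There is a set $J$ of $k+1$ twins, say rows with columns $N$. For almost all signals, $A_JB_N^\top$ has rank $k$. At a local minimizer, $V_N$ must then have rank $k$, since otherwise Lemma~\ref{lem:flat} gives $A_JB_N^\top=U_JV_N^\top$. The normal equations yield
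\[
U_J=A_JB_N^\top V_N(V_N^\top V_N)^{-1}.
\]
Multiplying $A_J$ and $U_J$ on the left by one orthogonal matrix does not change $f$. Choose it so that the last row of $A_J$ becomes zero. The last row of $U_J$ then becomes zero too. Deleting this row leaves a local minimizer with the same value on a smaller region. There $A_J$ is replaced by a $k\times k$ matrix $A'$ with $A'^\top A'=A_J^\top A_J$.

By the same invariance, badness on the smaller region depends on $A'$ only through $A'^\top A'$. The Gram matrices of standard normal $k\times k$ and $(k+1)\times k$ matrices both have positive densities on the positive definite cone, so they have the same null sets. The bad set of the smaller region is null by induction. Hence so is that of $\S$. \qed

\begin{cor}
\label{cor:safe}
A doubly chordal region is $k$-safe for every $k$.
\end{cor}

\pf In any subregion, keep one line from each class of twins. The result has no twins, so by (F1) one of its lines has at most one cell. In the subregion, this line meets at most one class of twins. Either that class has at least $k+1$ members, or the line has at most $k$ cells. \qed

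\subsection{Regions with Spurious Local Maxima}
\label{subsec:unsafe}

Let $\S$ be connected, with $n,p\ge k$, and let $X=AB^\top$. We call a stationary point $(U,V)$ with $f>0$ a {\it trap} if
\begin{itemize}
\item[(T1)] the Hessian of $f$ is positive semidefinite, with a kernel of dimension $k^2$;
\item[(T2)] $A_N^\top U_N$ is invertible for every set $N$ of at least $k$ rows, and $B_N^\top V_N$ is invertible for every set $N$ of at least $k$ columns.
\end{itemize}
The kernel in (T1) comes from the symmetry $(U,V)\mapsto(UG,VG^{-\top})$. By (T2), any $k$ rows of $U$ or of $V$ are independent. We remove the symmetry by freezing $k$ rows of $U$, and call the resulting affine space the {\it slice}. Condition (T1) says that the Hessian is positive definite on the slice. Every nearby point is equivalent to a nearby point of the slice, so a trap is a spurious local minimizer. By the implicit function theorem, the signals that have a trap form an open set.

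\begin{lem}
\label{lem:base}
For $k=1$, every obstruction has a signal with a trap.
\end{lem}

\pf Write $u_i=a_i\xi_i$, $v_j=b_j\eta_j$ and $z_{ij}=\xi_i\eta_j$, so that $f=\sum_\S a_i^2b_j^2(z_{ij}-1)^2$. Put $p_i=a_i^2\xi_i$ and $q_j=b_j^2\eta_j$. In the coordinates $\log|\xi_i|$ and $\log|\eta_j|$, stationarity means that
\begin{equation}
\label{eq:stress}
p_iq_j(z_{ij}-1)\ \mbox{ sums to zero over the cells of every line.}
\end{equation}
The Hessian in a direction $(g,h)$ is $2\sum_\S a_i^2b_j^2z_{ij}(2z_{ij}-1)(g_i+h_j)^2$. Thus (T1) holds if $z_{ij}\notin[0,1/2]$ on $\S$. Condition (T2) says that no nonempty subset of the $p_i$, or of the $q_j$, sums to zero. It suffices to find such $\xi,\eta,p,q$ with $p_i/\xi_i>0$, $q_j/\eta_j>0$ and some $z_{ij}<0$ on $\S$. The two ratios then define $a_i^2$ and $b_j^2$.

For the domino, take
\[
\xi=\eta=\left(\tfrac{221}{220},\tfrac34,-\tfrac45\right),\qquad (p_i)=(q_j)=(1705,\,63,\,-280).
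\]
By symmetry, \eqref{eq:stress} reduces to the identities
\[
\tfrac{441}{48400}\,1705-\tfrac{217}{880}\,63=0,\quad
-\tfrac{217}{880}\,1705-\tfrac7{16}\,63+\tfrac85\,280=0,\quad
-\tfrac85\,63+\tfrac9{25}\,280=0 .
\]
We have $z_{23}=z_{32}=-3/5$, and $z_{ij}\ge9/16$ on the other cells.

For a cycle, choose the $p_i$ and $q_j$ so that $p_2,q_2<0$, all the others are positive, and
\[
p_iq_i>4\ \mbox{ for all } i,\qquad p_1q_2\in(-1,0),\qquad p_2q_3\in(-1,0).
\]
One choice is $(p_i)=(1,-6,36,\dots,36)$ and $q_i=5/p_i$. The conditions are open, so we may also assume that no subset sum vanishes. Define
\[
z_{ii}=1-\frac{\tau}{p_iq_i},\qquad z_{i,i+1}=1+\frac{\tau}{p_iq_{i+1}} .
\]
Then \eqref{eq:stress} holds for every $\tau$. At $\tau_0=\max(|p_1q_2|,|p_2q_3|)$ we have $\prod_i z_{i,i+1}=0<\prod_i z_{ii}$. At $\tau=2$ we have $\prod_i z_{i,i+1}>1>\prod_i z_{ii}$. The products therefore agree at some $\tau\in(\tau_0,2)$, which is exactly the condition for $z_{ij}=\xi_i\eta_j$ to be solvable on the cycle. For this $\tau$, the values $z_{12}$ and $z_{23}$ are negative and all the others exceed $1/2$. Finally, $z_{ij}$ has the sign of $p_iq_j$ on each cell. By connectivity, either $(\xi,\eta)$ or $(-\xi,-\eta)$ has the required signs. \qed

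\begin{lem}
\label{lem:lift}
For every $k$, the $k$-fold copy of an obstruction has a signal with a trap.
\end{lem}

\pf Let $a,b,u,v$ come from Lemma~\ref{lem:base}, and let $r=(uv^\top-ab^\top)_\S$ be the residual on the obstruction. Stationarity gives $rv=0$ and $r^\top u=0$. For the $k$ twins that replace row $s$ or column $t$, take the $k\times k$ blocks
\begin{align*}
A_s&={\rm diag}(a_s,\lambda,\dots,\lambda),& U_s&={\rm diag}(u_s,\lambda,\dots,\lambda),\\
B_t&={\rm diag}(b_t,\lambda,\dots,\lambda),& V_t&={\rm diag}(v_t,\lambda,\dots,\lambda).
\end{align*}
This point is stationary and has $f>0$. In a direction $(G_s,H_t)$, the second-order term of $f$ is
\begin{equation}
\label{eq:lift}
\sum_{c,d=1}^kQ_{cd}+2\sum_{c=1}^k\sum_{(s,t)}r_{st}\,G_s[1,c]\,H_t[1,c],
\end{equation}
where $(s,t)$ runs over the cells of the obstruction and
\[
Q_{cd}=\sum_{(s,t)}\bigl(G_s[c,d]\,V_t[d,d]+U_s[c,c]\,H_t[d,c]\bigr)^2 .
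\]
The $k^2$ forms $Q_{cd}$ involve disjoint sets of variables. By connectivity, each has a one-dimensional kernel in its own variables. The form $Q_{11}$ plus the term $c=1$ of the second sum is the second-order term $Q^*$ of the rank-one trap.

For $c\ge2$, put $g_s=G_s[1,c]$ and $h_t=H_t[1,c]$. There is $\gamma>0$, independent of $\lambda$, such that
\[
Q_{1c}\ge\gamma\lambda^2{\rm dist}(g,\R u)^2,\qquad Q_{c1}\ge\gamma\lambda^2{\rm dist}(h,\R v)^2 .
\]
Also $|g^\top rh|\le\|r\|\,{\rm dist}(g,\R u)\,{\rm dist}(h,\R v)$. For large $\lambda$, it follows that \eqref{eq:lift} is at least $Q^*+\frac12\sum_{(c,d)\ne(1,1)}Q_{cd}$. This proves (T1).

To obtain (T2), replace $(A_s,U_s)$ by $(O_sA_s,O_sU_s)$ with $O_s\in SO(k)$, which preserves (T1). For a set $N$ of at least $k$ rows,
\[
A_N^\top U_N=\sum_sA_s^\top O_s^\top D_sO_sU_s,
\]
where $D_s$ is the coordinate projection onto the rows of $N$ in block $s$. We can choose signed permutations $O_s$ so that the projections $O_s^\top D_sO_s$ together cover all $k$ coordinates. The sum is then diagonal. Its first entry is a nonempty subset sum of the $a_su_s$, and its other diagonal entries are positive. Hence its determinant is a nonzero analytic function on a connected product of rotation groups. Almost every choice of rotations therefore works for all $N$ at once. Columns are treated in the same way. \qed

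\begin{thm}
\label{thm:grow}
Suppose that $\S$ contains the $k$-fold copy of an obstruction as a subregion. Suppose that its other lines can be added one at a time, each having at least $k$ cells in the lines already present. Then a nonempty open set of signals has a trap on $\S$.
\end{thm}

\pf It is enough to extend a trap by one row, with columns $N$ and $|N|\ge k$. Give the new row the signal factor $\epsilon a$ and the parameter $u$. The objective gains the term $\|V_Nu-\epsilon B_Na\|^2$. At $\epsilon=0$, the old trap together with $u=0$ is stationary. Its Hessian is positive definite on the slice, because $V_N$ has rank $k$. For small $\epsilon$, the implicit function theorem gives a nearby stationary point with $f>0$ and (T1). There
\[
u=\epsilon\,\Xi_\epsilon a,\qquad \Xi_\epsilon=(V_N^\top V_N)^{-1}V_N^\top B_N .
\]
As $\epsilon\to0$, the matrix $\Xi_\epsilon$ tends to a limit $\Xi_0$ that does not depend on $a$ and is invertible by (T2).

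By continuity, (T2) persists for sets of columns and for sets containing at least $k$ old rows. Any other set consists of the new row and $k-1$ old rows, and we need the corresponding square submatrices of $A$ and $U$ to be invertible. Choose $a$ outside the span of any $k-1$ old rows of $A$, with $\Xi_0a$ outside the span of any $k-1$ old rows of $U$. This excludes finitely many hyperplanes. Then (T2) holds for all small $\epsilon\ne0$. \qed

\bigskip
The two directions now combine into the classification.

\begin{thm}
\label{thm:main}
A $k$-thick region is $k$-safe if and only if it is doubly chordal. In particular, an arbitrary region is $1$-safe if and only if it is doubly chordal.
\end{thm}

\pf Sufficiency is Corollary~\ref{cor:safe}. Suppose that a connected component contains an obstruction. No two lines of an obstruction are twins, so thickness provides its $k$-fold copy. Add the remaining lines of the component class by class, in an order in which each class meets an earlier one. Theorem~\ref{thm:grow} applies. Fitting the other components exactly gives a spurious local minimizer for an open set of signals. \qed

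\subsection{Modification for Noisy Data}
\label{subsec:noise}

Corollary~\ref{cor:safe} does not extend to noisy data by continuity alone, since new local minimizers could come in from infinity. We therefore give a separate argument. Partition the lines into $m$ groups, each consisting of mutual twins. A {\it tile} $(s,t)$ is the product of a row group and a column group that lies in $\S$. We write $Z_{st}$ for the corresponding block of a matrix $Z$.

\begin{thm}
\label{thm:noise}
For all $k,m$ and $K$ there is $\delta_0>0$ with the following property. Let $\S$ be connected and doubly chordal, with $m$ groups of any sizes. Let $X=M^0+E$, where $M^0$ has rank $k$. Suppose that, for some $\sigma>0$,
\[
\sigma_k(M^0_{st})\ge\sigma\ \mbox{ on every tile},\qquad \|M^0_\S\|\le K\sigma,\qquad \|E_\S\|\le\delta_0\sigma .
\]
Then $f$ attains its minimum, every local minimizer is global, and all of them have the same product $UV^\top$.
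\end{thm}

\pf Rescale so that $\sigma=1$, and put $\delta=\|E_\S\|$. Constants $C$ depend only on $k,m,K$, and $\delta$ is assumed small in terms of these.

{\it Step 1: at every local minimizer, $M=UV^\top$ satisfies $\|(M-M^0)_\S\|_F\le C\delta$.} We use induction on $m$. If the lines of two groups are twins, we merge the groups, which preserves the hypotheses. Otherwise, apply (F1) to one representative of each group. Some group, say the row group $s$, then lies in a single tile $(s,t)$. Let $N$ be the set of the other rows that meet $t$; it may be empty. Since $X_{st}$ has rank at least $k$, Lemma~\ref{lem:flat} shows that $V_t$ has rank $k$. Let $P$ and $\Pi$ project onto the column spaces of $V_t$ and $U_N$, and put
\[
Y=\begin{pmatrix}X_{st}\\ \Pi X_{Nt}\end{pmatrix},\qquad
\Delta=\begin{pmatrix}\Delta_s\\ \Delta_N\end{pmatrix}=Y-\begin{pmatrix}U_s\\ U_N\end{pmatrix}V_t^\top .
\]
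As a function of $(U_s,V_t)$, the objective is $\|\Delta\|_F^2$ plus a constant. Stationarity gives $\Delta_sP=0$ and $U_s^\top\Delta_s+U_N^\top\Delta_N=0$, so $U_N^\top\Delta_NP=0$. Since $\Pi\Delta_N=\Delta_N$, we get $\Delta_NP=0$. Thus $\Delta=Y(I-P)$.

For a projection $P'$ of rank $k$ near $P$, define
\[
V_t'^\top=(V_t^\top+U_N^+\Delta_N)P',\qquad U_s'=X_{st}V_t'(V_t'^\top V_t')^{-1}.
\]
These depend continuously on $P'$ and equal $V_t^\top$ and $U_s$ at $P'=P$. The corresponding value of $\Delta$ is $Y(I-P')$. Hence $P$ locally minimizes $\|Y(I-P)\|_F$. The matrix $Y$ is within $\delta$ of a matrix of rank $k$ in spectral norm, so (F3) gives $\|Y(I-P)\|\le\delta$. Consequently,
\[
\|M_{st}-M^0_{st}\|\le2\delta,\qquad \|M^0_{st}(I-P)\|\le2\delta .
\]
Let $P_0$ project onto the row space of $M^0_{st}$, which also contains the rows of $M^0_{Nt}$. Then $\|P_0(I-P)\|\le2\delta$ and $\|M^0_{Nt}(I-P)\|\le2K\delta$. The matrices in these four bounds have rank at most $2k$, so their Frobenius norms are at most $C\delta$. If $N$ is empty, the region is a single tile and Step 1 is complete.

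Otherwise, write $P=OO^\top$ with $O^\top O=I_k$. Restrict $f$ to points with $V_t=OH$ and $U_s=X_{st}OH^{-\top}$, where $H$ is invertible. Our minimizer has this form. Up to a constant, the restriction is the objective of a smaller problem, in which $s$ is deleted and $X_{Nt}$ is replaced by $X_{Nt}O$. We therefore have a local minimizer of that problem. Its signal and noise have no larger spectral norms on the region, and its tiles have $\sigma_k\ge(1-4\delta^2)^{1/2}\ge1/2$. The induction hypothesis and the identity
\[
M_{Nt}-M^0_{Nt}=(M_{Nt}O-M^0_{Nt}O)O^\top-M^0_{Nt}(I-P)
\]
finish Step 1.

{\it Step 2: the minimum is attained.} Suppose that $M=UV^\top$ satisfies $\|(M-M^0)_\S\|_F\le C\delta$. On every tile, its $k$ singular values then lie in $[1/2,2K]$. Use the symmetry to give one block $U_{s_0}$ orthonormal columns. Following $M_{st}=U_sV_t^\top$ along a spanning tree of tiles, we find that
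\begin{equation}
\label{eq:conditioned}
\mbox{all singular values of all $U_s$ and $V_t$ lie in $[1/C,C]$.}
\end{equation}
Now suppose that $f(U,V)\le\|E_\S\|_F^2$, the value at $M^0$. The matrix $D=(M-M^0)_\S$ has rank at most $2km$, and
\[
\|D\|_F^2\le2\langle E_\S,D\rangle\le2\delta\sqrt{2km}\,\|D\|_F .
\]
So \eqref{eq:conditioned} applies, and a minimizing sequence can be taken bounded.

{\it Step 3: uniqueness.} Let $M=UV^\top$ and $M'=U'V'^\top$ come from two local minimizers, with $(U,V)$ satisfying \eqref{eq:conditioned}. By Step 1, $d=\|(M'-M)_\S\|_F\le C\delta$. Fix a tile $(s_0,t_0)$. The matrix $M'_{s_0t_0}(V_{t_0}^\top)^+$ is within $Cd$ of $U_{s_0}$, so it has rank $k$. By the symmetry, we may take it to be $U'_{s_0}$. Apply
\[
U_s'(V_t'-V_t)^\top=M'_{st}-M_{st}-(U_s'-U_s)V_t^\top
\]
and its counterpart for rows along the spanning tree. This gives $\|U'-U\|_F+\|V'-V\|_F\le Cd$.

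Put $R=(X-M)_\S$ and $R'=(X-M')_\S$. Both have spectral norm at most $C\delta$. Stationarity says that $RV$, $R^\top U$, $R'V'$ and $R'^\top U'$ vanish. Therefore
\[
d^2=\langle R-R',M'-M\rangle=\langle R+R',(U'-U)(V'-V)^\top\rangle\le C\delta d^2 .
\]
For small $\delta$ this forces $d=0$, and hence $M'=M$. By Step 2, one local minimizer is global, so all of them are. \qed

\begin{cor}
\label{cor:dichotomy}
Let $\S$ be connected and $k$-thick. Replace each line of $\S$ and of a signal $AB^\top$ by $L$ copies, and add independent ${\cal N}(0,\phi)$ errors with $\phi$ fixed. Let $\pi_L$ be the probability that the likelihood has a spurious local maximizer. If $\S$ is doubly chordal, then $\pi_L\to0$ as $L\to\infty$ for almost all $(A,B)$. Otherwise, $\pi_L\to1$ for a nonempty open set of $(A,B)$.
\end{cor}

\pf Divide the data by $L$. The noise on the region then has spectral norm $O_P(L^{-1/2})$, while the nonzero singular values of the signal on the tiles do not depend on $L$. Theorem~\ref{thm:noise} gives the first claim.

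For the second, take a signal with a trap on $\S$. In each set of $L$ copies, rotate the constant unit vector to the first coordinate vector. The signal becomes $AB^\top$ bordered by zero lines. Border the trap by zeros as well, and let $f_0$ be the noiseless objective. Its second-order term is the old one plus $\|V_Nu\|^2$ for each new row $u$ with old columns $N$, and similarly for each new column. It is thus positive definite on the slice, uniformly in $L$. The higher-order terms are bounded uniformly in $L$ in terms of the Frobenius norm of the displacement. Hence there are $\rho,c>0$, independent of $L$, such that $f_0$ exceeds its value at the trap by at least $cr^2$ at distance $r\le\rho$ in the slice.

Apart from a constant, the noise changes $f_0$ by $-2\langle E_\S,UV^\top\rangle$, which is $o_P(1)$ uniformly on sets of bounded Frobenius norm. With probability tending to one, the ball of radius $\rho$ therefore contains an interior local minimizer, and its value exceeds the value at the true factors. \qed

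\section{Evaluation of Random Starts}
\label{sec:starts}

For normal data, AGLM draws $V$ with independent ${\cal N}(0,1)$ entries and then minimizes $f$ over $U$ and $V$ in turn. Theorem 1 of~\cite{zhang2021} argues from monotonicity that the outcome is a local maximizer. If so, AGLM would always succeed on a safe region. We show that the values of $f$ can instead settle above the minimum while the parameters diverge. Related barriers and valleys are described in~\cite{dai2011,le2023}, and convergence from positive starts for positive rank-one data is studied in~\cite{gamarnik2016}.

A {\it frame} is a rectangle with one rectangular window removed, leaving at least one complete row and one complete column. Give the index $1$ to the complete rows or columns, and the index $2$ to those that cross the window. The frame and the triangle below have nested rows, so they are doubly chordal. By Theorem~\ref{thm:noise} with $E=0$, neither of the following examples has a spurious local minimizer.

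\begin{thm}
\label{thm:frame}
On a frame, let $k=1$ and $X=ab^\top$, where the subvectors $a_1,a_2,b_1,b_2$ are nonzero. Put $\alpha=\|a_2\|^2/\|a_1\|^2$, $\beta=\|b_2\|^2/\|b_1\|^2$ and $\mu=\min(\alpha,\beta)$. With probability at least
\[
\frac1\pi\left(\arctan\frac{1+\mu}{\sqrt\beta}-\arctan\frac1{\sqrt\beta}\right),
\]
the AGLM values of $f$ tend to $\|a_1\|^2\|b_1\|^2>0$, and the prediction inside the window diverges.
\end{thm}

\pf Let $g$ be the start. The first update gives $U_s=\xi_sa_s$, with $\xi_1=b^\top g/\|g\|^2$ and $\xi_2=b_1^\top g_1/\|g_1\|^2$. Thus
\[
t=\frac{\xi_2}{\xi_1}=\frac{\|g\|^2}{\|g_1\|^2}\cdot\frac1{1+\sqrt\beta\,Z},
\]
where $Z$ is standard Cauchy. The event $-\mu<1+\sqrt\beta Z<0$ has the stated probability and implies $t<-1/\mu$.

The next update gives $V_1=\eta_1b_1$ and $V_2=\eta_2b_2$, with $\eta_1=(\xi_1+\alpha\xi_2)/(\xi_1^2+\alpha\xi_2^2)$ and $\eta_2=1/\xi_1$. For $t<-1/\mu$,
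\[
t'=\frac{\eta_2}{\eta_1}=\frac{1+\alpha t^2}{1+\alpha t}=t+\frac{1-t}{1+\alpha t}<t-\frac1\alpha .
\]
The following update obeys the same formula with $\beta$ in place of $\alpha$. The successive ratios therefore tend to $-\infty$, and $t/t'\to1$. After an update of $V$, the fit on the blocks $(1,1),(1,2),(2,1),(2,2)$ is the signal multiplied by $1/t'$, $1$, $t/t'$ and $t$, respectively. These factors tend to $0,1,1$ and $-\infty$. \qed

\bigskip
For a constant image and a window of half its height and width, more than $10\%$ of the starts leave a third of the sum of squares unexplained. The bound tends to $1/2$ as $\alpha=\beta\to\infty$. The next result shows that no fixed number of starts is enough for all safe regions.

\begin{thm}
\label{thm:triangle}
Let $k=1$, $\S=\{(i,j):1\le j\le i\le m\}$ and $x_{ij}=\epsilon^{2i-j}$. As $\epsilon\downarrow0$, the probability that AGLM drives $f$ to zero has upper limit at most $2^{1-m}$.
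\end{thm}

\pf Put $s_i=\sum_{j\le i}v_j^2$ and $r_i=v_i^2/s_{i-1}$, with $r_1=\infty$. On any set where the $r_i$ are bounded away from zero, the update of $U$ satisfies
\[
u_i=\epsilon^i\,\frac{v_i}{s_i}\,\{1+O(\epsilon)\},\qquad u_i/u_j=O(\epsilon)\ \mbox{ for } i>j,
\]
uniformly. A full iteration thus replaces $v_i$ by $(s_i/v_i)\{1+O(\epsilon)\}$. The limiting map $v_i\mapsto s_i/v_i$ preserves signs and multiplies $v_i^2$ by $(1+1/r_i)^2$. Under it, the new ratios satisfy
\begin{equation}
\label{eq:ratio}
r_i'\ge\frac{r_i+2}{\max_{j<i}(1+1/r_j)^2},\qquad i\ge2 .
\end{equation}
By induction on $i$, all $r_i$ tend to infinity along every limiting orbit with nonzero coordinates.

Let ${\cal C}=\{r_i\ge2^{m-i}\mbox{ for all }i\}$. We have $(r+2)/(1+1/(2r))^2>r$ for $r\ge1$. By \eqref{eq:ratio}, the true iteration therefore maps ${\cal C}$ into itself and preserves signs on ${\cal C}$ when $\epsilon$ is small. For almost every start, the limiting orbit enters the interior of ${\cal C}$ in finitely many steps. For all sufficiently small $\epsilon$, the true orbit does so too, without a change of sign. Hence the probability that the signs of $V$ never change tends to one.

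If $V$ has entries of both signs, the last row contains a nonpositive fitted value, so $f\ge\min_jx_{mj}^2$. The initial signs all agree with probability $2^{1-m}$. \qed

\section{Application}
\label{sec:application}

We apply the classification to two kinds of image regions.

\subsection{Rectangular Windows}

The first example in~\cite{zhang2021} is a frame. Its rows are nested, whereas every obstruction has two rows neither of which contains the other. A frame is therefore $k$-safe for every $k$, and Theorem~\ref{thm:noise} applies with $m=4$.

Now remove two windows that share no row and no column. Assume that their sides are at least $k$, and that at least $k$ rows and $k$ columns remain complete. The region is $k$-thick, and one line from each class of twins gives a domino. By Corollary~\ref{cor:dichotomy}, masking a second object can create spurious local maxima that persist as the resolution grows.

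\subsection{Convex Regions}

A curved region need not be $k$-thick, but Theorem~\ref{thm:grow} still decides the smooth convex case.

\begin{cor}
\label{cor:convex}
Let $\Omega\subset\R^2$ be bounded, open and convex, with a $C^1$ boundary, and let $\S_L=L\Omega\cap\mathbb{Z}^2$. If the horizontal sections of $\Omega$ are totally ordered by inclusion, then $\S_L$ is $k$-safe for all $k$ and $L$. Otherwise, for every $k$, the region $\S_L$ is not $k$-safe once $L$ is large enough.
\end{cor}

\pf Nested sections give nested rows, so the first claim follows from Corollary~\ref{cor:safe}.

Write the section at height $y$ as $(l(y),r(y))$, with $l$ convex and $r$ concave. If the sections are not nested, there are $y_1,y_3$ with $l(y_1)<l(y_3)$ and $r(y_1)<r(y_3)$. Move $y_3$ toward $y_1$ if necessary. By continuity of $l$ and concavity of $r$, we can arrange that
\[
l(y_1)<l(y_3)<r(y_1)<r(y_3).
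\]
At the midpoint $y_2$ of $y_1$ and $y_3$, we have $l(y_2)<l(y_3)$ and $r(y_2)>r(y_1)$. Take $x_1$ just below $l(y_3)$, take $x_3$ just above $r(y_1)$, and take $x_2\in(l(y_3),r(y_1))$. Seven of the points $(x_j,y_i)$ lie in $\Omega$, while $(x_3,y_1)$ and $(x_1,y_3)$ lie outside its closure. For large $L$, the region $\S_L$ thus contains a $k$-fold domino.

Let the open rectangle $I\times J$ be the bounding box of $\Omega$. Because the boundary is $C^1$, the corners of the box are outside $\overline\Omega$. Hence there are compact intervals $I_0\subset I$ and $J_0\subset J$ such that each $(x,y)\in\Omega$ has $x\in I_0$ or $y\in J_0$. Choose finitely many open axis-parallel squares in $\Omega$ whose union is connected, contains $(x_1,y_1)$, and has projections covering $I_0$ and $J_0$. Let $L$ be large. Once $k$ rows through a square are present, all its columns and then all its rows can be added as in Theorem~\ref{thm:grow}. This provides $k$ rows through every overlapping square. We thereby reach all lines with coordinates in $LI_0$ or $LJ_0$.

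Every remaining line has all its cells in lines already reached. Add those with at least $k$ cells, and apply Theorem~\ref{thm:grow}. By (T2), those with fewer than $k$ cells can be fitted exactly. They add nonnegative terms that vanish at the point, so it remains a spurious local minimizer. \qed

\bigskip
A disc, or an ellipse with axes parallel to the grid, is therefore safe. In any other ellipse, two sections placed symmetrically about the center have equal lengths and different midpoints. An arbitrarily small tilt of a noncircular ellipse thus destroys safety at high resolution.

\section{Discussion}
\label{sec:discussion}

Whether the normal FPCA likelihood can have spurious local maxima is decided by the shape of the region. For regions with large enough tiles, the answer does not depend on the number of components. The criterion can be checked before any data are seen. By (F1), a region is doubly chordal exactly when it can be emptied by repeatedly deleting one of two twins or a line with at most one cell. Section~\ref{sec:starts} shows that passing this test does not by itself justify AGLM. The growth of the factors should be monitored along with the likelihood.

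The results have limits. They concern the simple FPCA model with normal errors and a correctly specified $k$. On an unsafe region we produce an open set of bad signals, and we do not claim that a typical image belongs to it. The noise tolerance in Theorem~\ref{thm:noise} depends on the number of groups. For $k\ge2$ and regions that are neither $k$-thick nor smooth and convex, Theorems~\ref{thm:reducible} and~\ref{thm:grow} leave a gap. We do not know whether the hypothesis of Theorem~\ref{thm:reducible} is necessary for every $k$, as it is for $k=1$.

\begin{thebibliography}{99}
\bibitem{baldi1989} Baldi, P. and Hornik, K. (1989). Neural networks and principal component analysis: learning from examples without local minima. {\it Neural Networks}, 2, 53--58.
\bibitem{bandelt1986} Bandelt, H.-J. and Mulder, H.M. (1986). Distance-hereditary graphs. {\it Journal of Combinatorial Theory, Series B}, 41, 182--208.
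\bibitem{bochnak1998} Bochnak, J., Coste, M. and Roy, M.-F. (1998). {\it Real Algebraic Geometry}. Springer.
\bibitem{coons2021} Coons, J.I. and Sullivant, S. (2021). Quasi-independence models with rational maximum likelihood estimator. {\it Journal of Symbolic Computation}, 104, 917--941.
\bibitem{dai2011} Dai, W., Milenkovic, O. and Kerman, E. (2011). Subspace evolution and transfer (SET) for low-rank matrix completion. {\it IEEE Transactions on Signal Processing}, 59, 3120--3132.
\bibitem{fattahi2020} Fattahi, S. and Sojoudi, S. (2020). Exact guarantees on the absence of spurious local minima for non-negative rank-1 robust principal component analysis. {\it Journal of Machine Learning Research}, 21.
\bibitem{gamarnik2016} Gamarnik, D. and Misra, S. (2016). A note on alternating minimization algorithm for the matrix completion problem. {\it IEEE Signal Processing Letters}, 23, 1340--1343.
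\bibitem{ge2017} Ge, R., Jin, C. and Zheng, Y. (2017). No spurious local minima in nonconvex low rank problems: a unified geometric analysis. {\it International Conference on Machine Learning}.
\bibitem{ge2016} Ge, R., Lee, J.D. and Ma, T. (2016). Matrix completion has no spurious local minimum. {\it Advances in Neural Information Processing Systems}, 29.
\bibitem{gillis2011} Gillis, N. and Glineur, F. (2011). Low-rank matrix approximation with weights or missing data is NP-hard. {\it SIAM Journal on Matrix Analysis and Applications}, 32, 1149--1165.
\bibitem{ilin2010} Ilin, A. and Raiko, T. (2010). Practical approaches to principal component analysis in the presence of missing values. {\it Journal of Machine Learning Research}, 11, 1957--2000.
\bibitem{laurent2018} Laurent, T. and von Brecht, J. (2018). Deep linear networks with arbitrary loss: all local minima are global. {\it International Conference on Machine Learning}.
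\bibitem{le2023} Le, Q.-T., Riccietti, E. and Gribonval, R. (2023). Spurious valleys, NP-hardness, and tractability of sparse matrix factorization with fixed support. {\it SIAM Journal on Matrix Analysis and Applications}, 44. arXiv:2112.00386.
\bibitem{mcrae2026} McRae, A.D. (2026). Low-rank matrix recovery landscapes beyond RIP with application to rank-one measurements. arXiv:2609.06146.
\bibitem{srebro2003} Srebro, N. and Jaakkola, T. (2003). Weighted low-rank approximations. {\it International Conference on Machine Learning}.
\bibitem{yalcin2022} Yal\c{c}{\i}n, B., Zhang, H., Lavaei, J. and Sojoudi, S. (2022). Factorization approach for low-complexity matrix completion problems: exponential number of spurious solutions and failure of gradient methods. {\it International Conference on Artificial Intelligence and Statistics}.
\bibitem{zhang2021} Zhang, T., Yang, B., Song, Q. and Su, J. (2021). Flexible principal component analysis for exponential family distributions. arXiv:2108.06876.
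\end{thebibliography}

\end{document}
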